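# Scheduling jobs of equal length: idle time and the size of linear formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine has to process $n$ jobs, each of length $p\ge 2$, within $T=np+c$ unit periods, where $c\ge1$. The cost of a job depends in an arbitrary way on its start-time. Crama and Spieksma showed that, for fixed $c$, this problem reduces to $O(n^c)$ assignment problems. Together, these form a linear program with $O(n^{c+2})$ inequalities.

We prove that this is optimal: for fixed $c$, every linear description of the convex hull of the time-indexed schedules needs $\Omega(n^{c+2})$ inequalities, whatever auxiliary variables it uses. For arbitrary $c$, the minimum number of inequalities is determined up to a polynomial: its logarithm is $\Theta(c\log(1+n/c)+\log(c+1))$.

Finally, for large $n$, a lower bound of $(1+n/c)^{\Omega(c)}$ holds already for every linear relaxation which implies the $(J,S)$ inequalities of Crama and Spieksma.

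*Keywords:* Scheduling; Polyhedral description; Extension complexity

## 1. Introduction

This paper deals with problem SEL (*Scheduling jobs of Equal Length*) of Crama and Spieksma (1996). There are $n$ jobs of length $p$, to be processed one at a time and without preemption in the periods $1,\dots,T$. Starting job $j$ in period $t$ costs $w_{jt}$, and a schedule of minimum total cost is sought. We write $T=np+c$, so that every schedule leaves exactly $c$ periods idle. Throughout, $p\ge2$ and $c\ge1$.

Let $x_{jt}$ indicate that job $j$ starts in period $t$, for $1\le t\le T-p+1$. Then SEL asks to minimize $\sum_{j,t}w_{jt}x_{jt}$ subject to

$$\sum_t x_{jt}=1\quad\text{for } j=1,\dots,n,\tag{1.1}$$

$$\sum_{j=1}^n\ \sum_{t=s-p+1}^{s}x_{jt}\le1\quad\text{for } s=p,\dots,T-p+1,\tag{1.2}$$

$$x_{jt}\in\{0,1\}\quad\text{for all } j,t.\tag{1.3}$$

We denote by $P$ the convex hull of the solutions.

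Crama and Spieksma proved that SEL is NP-hard. They also observed, in their Theorem 2.2, that there are only $\binom{n+c}{c}$ feasible sets of starting periods, and that each of them leaves an assignment problem. Further, they gave a partial description of $P$. It includes the *$(J,S)$ inequalities*, numbered (4.13) in their paper and credited there to Kolen. For a set $J$ of jobs and a set $S\subseteq[p,T-p+1]$ of periods, add the corresponding constraints (1.1) and (1.2), divide by two and round down:

$$\sum_{j,t}\left\lfloor\frac{|J\cap\{j\}|+|S\cap[t,t+p-1]|}{2}\right\rfloor x_{jt}\le\left\lfloor\frac{|J|+|S|}{2}\right\rfloor.\tag{1.4}$$

We ask how small a complete description of $P$ can be when auxiliary variables are allowed. The enumeration above looks wasteful in this respect. For fixed $c$ it uses on the order of $n^{c+2}$ variables for a polytope of dimension $O(n^2)$, and neighbouring assignment problems differ in a single column.

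In Section 2, we recall the necessary notions and give two simple formulations. Section 3 contains the main result: for fixed $c$, the size of the enumeration cannot be improved by more than a constant factor. In Section 4, we show that the inequalities (1.4) alone force large formulations. It follows that, for all $n$, $p$ and $c$, the better of the two simple formulations is optimal up to a polynomial. These results need no complexity assumptions. They concern formulations which are valid for all costs, and are not lower bounds on the running time of algorithms.

Notice that $P$ is a special case of the time-indexed polytope of Sousa and Wolsey (1992), which has mainly been studied through its facets (see van den Akker et al., 1999). We are not aware of earlier work on the extension complexity of $P$. In the excluded case $c=0$, one obtains the assignment polytope, which needs exactly $n^2$ inequalities for $n\ge4$ (Fiorini et al., 2013). For makespan minimization on parallel machines, Tiwary et al. (2020) prove lower bounds of $2^{\Omega(n/\log n)}$ for the assignment model and $2^{\Omega(n)}$ for the configuration model. Conforti et al. (2020) show that the usual formulation of a union of polytopes is optimal in a different sense, namely in its worst-case number of auxiliary variables.

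Let us finally indicate where our tools come from. Chan et al. (2016) and Lee et al. (2015) obtain polynomial lower bounds from matrices whose rows are tuples of pointers into a table. We use the idle periods as such pointers, with a quadratic inequality in the spirit of Fiorini et al. (2015). However, $c$ pointers give only $O(n^c)$ rows, so this cannot yield an exponent above $c$. The main new point in Section 3 is that the factor $n^2$ has to be paid on top of the factor $n^c$. For this we use the quasi-sunflower lemma of Rossman (2014). Section 4 is a reduction from the theorem of Rothvoss (2017) on matchings, as is the second bound of Tiwary et al. It packs logarithmically many binary choices into one pointer, a device also used by Gajarský et al. (2018).

## 2. Extended formulations of SEL

We begin with some definitions. An *extended formulation* of a polyhedron $R$ is a linear system whose solution set is mapped onto $R$ by an affine map. Its *size* is its number of inequalities; equations are not counted. The minimum size is the *extension complexity* $\operatorname{xc}(R)$. If $F$ is a face of $R$, then $\operatorname{xc}(F)\le\operatorname{xc}(R)$.

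Take finitely many points of $R$ and finitely many inequalities valid for $R$, and form the matrix of their slacks. By Yannakakis (1991), this matrix has *nonnegative rank* at most $\operatorname{xc}(R)+1$. That is, it is a sum of at most that many nonnegative matrices of rank one. In particular, its positive entries can be covered by $\operatorname{xc}(R)+1$ *positive rectangles*, i.e., submatrices without zero entries.

The following upper bounds use standard constructions.

**Theorem 2.1.** $\operatorname{xc}(P)\le\min\left\{n^2\binom{n+c}{c},\ (n+1)(c+1)2^n\right\}$.

**Proof.** For each feasible set $A$ of $n$ starting periods, introduce a nonnegative matrix $(x^A_{jt})$, $t\in A$, whose row and column sums all equal a variable $\lambda_A$. Impose $\sum_A\lambda_A=1$ and $x=\sum_Ax^A$. Since the assignment polytope is integral, this describes $P$. It is the disjunctive formulation of Balas (1998), and gives the first bound.

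For the second bound, consider the acyclic network with nodes $(I,d)$, where $I$ is a set of jobs and $0\le d\le c$. For $j\notin I$, an arc from $(I,d)$ to $(I\cup\{j\},d)$ starts job $j$ in period $p|I|+d+1$. An arc from $(I,d)$ to $(I,d+1)$ inserts an idle period. Schedules correspond to paths from $(\emptyset,0)$ to $(\{1,\dots,n\},c)$. So $P$ is a linear image of the polytope of unit flows, which has one inequality per arc. □

Both lower bounds use the same building block. Write $[N]=\{1,\dots,N\}$. A *selector* with $N$ states and $d$ channels is an interval of $(N+1)dp+1$ periods which holds $(N+1)d$ jobs, and hence one idle period. Number the positions of these jobs from left to right by the pairs $(b,k)$, $0\le b\le N$, $1\le k\le d$, in lexicographic order. The positions with second index $k$ form *channel* $k$.

The job in position $(b,k)$ starts either in the *early* period $t^-(b,k)$ or in the *late* period $t^+(b,k)=t^-(b,k)+1$, according as it precedes or follows the idle period. All these periods are distinct, because $p\ge2$. The selector is in *state* $a\in[N]$ if the idle period lies between positions $(a-1,d)$ and $(a,1)$. The starting periods in use, called *open*, are then

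$$t^-(b,k)\ \text{ for } b<a,\qquad t^+(b,k)\ \text{ for } b\ge a.$$

A channel $k$ is equipped with *private* jobs in one of two ways.

- A *receiving* channel has private jobs $b=1,\dots,N$. The *home* periods of job $b$ are $t^-(b-1,k)$ and $t^+(b,k)$. In state $a$, the *standard placement* puts the jobs $b\le a$ in their early homes and the jobs $b>a$ in their late homes. It leaves exactly one open period of the channel vacant, namely $t^+(a,k)$.
- A *sending* channel has private jobs $b=0,\dots,N+1$. The homes of job $b$ are $t^-(b,k)$, if $b\le N$, and $t^+(b-1,k)$, if $b\ge1$. In state $a$, job $a$ has no open home. Every other private job has exactly one, and these homes fill the channel.

## 3. A tight lower bound for fixed idle time

In this section we prove the following theorem.

**Theorem 3.1.** *There is an absolute constant $\gamma$ such that, for all $n\ge1$, $p\ge2$ and $c\ge1$,*

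$$\operatorname{xc}(P)\ge\left(\frac{n}{(c+2)^{\gamma}}\right)^{c+2}.$$

*In particular, $\operatorname{xc}(P)=\Theta(n^{c+2})$ for fixed $c$, with constants independent of $p$.*

Put $L=c+2$ and $N=\lfloor n/(4L^2)\rfloor$. If $N=0$, the bound is trivial for $\gamma\ge4$. So we assume $N\ge1$, and then $N\ge n/(8L^2)$. We first construct a face of $P$ and a family of inequalities valid for it. Next, we show that a positive rectangle covers only a small part of the resulting slack matrix.

**Lemma 3.2.** *There are a face $F$ of $P$, a set $U$ of $L(N+c)$ jobs, a set $V$ of $LN$ periods, and further distinct periods $\tau(i,k,b)$, for $i\in[c]$, $k\in\mathbb Z_L$, $b\in[N]$, with the following properties.*

(i) *The schedules in $F$ correspond one-to-one to the pairs $(a,\sigma)$, where $a\in[N]^c$ and $\sigma$ is a bijection from $U$ to $V\cup\{\tau(i,k,a_i): i\in[c],\,k\in\mathbb Z_L\}$. Job $u\in U$ starts in period $\sigma(u)$.*

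(ii) *On these schedules, the indicator of "$a_i=b$" is a linear function of $x$. So is the indicator of "$a_i=b$ and $a_h=b'$", for $i<h$.*

**Proof.** Divide the horizon, from left to right, as follows. First come $c$ selectors with $N$ states and $2c+1$ channels, each followed by a *reserved* interval of length $p$. Then come $LN$ intervals of length $p$, whose first periods form $V$. So far there are

$$c\big((N+1)(2c+1)+1\big)+LN\le(4c^2+4c+2)N\le n$$

positions. The rest of the horizon is divided into reserved intervals of length $p$, which brings the number of positions to exactly $n$. Each reserved interval gets a job of its own.

In selector $i$, take $L$ receiving channels, index them by $\mathbb Z_L$, and call them *terminal*. Let $\tau(i,k,b)$ be the period $t^+(b,k)$ of terminal channel $k$. The other $c-1$ channels serve as links: for each pair $i<h$, a sending channel of selector $i$ is linked to a receiving channel of selector $h$. Two linked channels together have as many private jobs as positions. Hence $cL+LN$ jobs are left, and they form $U$.

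Let $F$ be the face defined by the following conditions. Each of them sets valid inequalities to equality.

(a) The job of a reserved interval is processed in that interval.

(b) All periods of a selector are busy, except possibly the $N$ periods which are idle in one of its states.

(c) A private job starts in one of its homes. As the only exception, a private job of a sending channel may also start in a late period of the linked receiving channel.

(d) A job of $U$ starts in $V$ or in a period $\tau(i,k,b)$.

Consider a schedule in $F$. By (a), no job crosses the boundary of a selector or of the block of intervals belonging to $V$. Since $p\ge2$, none of these parts can hold more jobs than it has positions. So each holds exactly that many, and by (b) each selector $i$ is in some state $a_i$.

In a receiving channel in state $a$, the open early periods can only be filled by the private jobs $1,\dots,a$. Each other private job has just one open home. So the placement is standard. For a link $i<h$, the sending job $a_i$ has no open home. It must take the only vacant period of the linked channel, which is the late period with index $a_h$. All other sending jobs are then at home. The jobs of $U$ fill the remaining open periods. Conversely, every choice of $a$ and $\sigma$ gives a schedule satisfying (a)–(d). This proves (i).

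The first indicator in (ii) equals $\sum_{u\in U}x_{u,\tau(i,0,b)}$. The second is the single variable which starts the sending job $b$ of the link $i<h$ in the late period with index $b'$ of the linked channel. □

We refer to the elements of $\mathbb Z_L$ as *colours*. A *labelling* is a triple $\omega=(f,g,y)$ of maps

$$f:U\to\mathbb Z_L,\qquad g:V\to\mathbb Z_L,\qquad y:[c]\times[N]\to\mathbb Z_L\cup\{*\}$$

such that

$$|f^{-1}(k)|=|g^{-1}(k)|+c\quad\text{for all }k\in\mathbb Z_L.\tag{3.1}$$

Job $u$ has colour $f(u)$, and period $v\in V$ has colour $g(v)$. Period $\tau(i,k,b)$ has colour $k-1$ if $y(i,b)=k$, and colour $k$ otherwise.

In a schedule $x=(a,\sigma)$, the *shift* of a job $u\in U$ is the colour of $\sigma(u)$ minus the colour of $u$, read as an integer in $\{0,\dots,L-1\}$. Let $D$ be the sum of the shifts, and let $z$ be the number of $i\in[c]$ with $y(i,a_i)\ne *$. Define

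$$\Delta_\omega(x)=D-(L-1)z+L\binom z2.\tag{3.2}$$

**Lemma 3.3.** *For every labelling $\omega$, the inequality $\Delta_\omega(x)\ge0$ is linear and valid for $F$.*

**Proof.** Clearly $D$ is linear in $x$. By Lemma 3.2(ii), so are $z$ and $\binom z2$. The inequality is obvious if $z=0$.

By (3.1), the jobs of $U$ and their starting periods would carry the same multiset of colours if each $\tau(i,k,a_i)$ had colour $k$. Exactly $z$ of these periods have their colour lowered by one. Hence $D\equiv-z\pmod L$. For $1\le z\le c$ this gives $D\ge L-z$, and thus

$$\Delta_\omega(x)\ge\tfrac12L(z-1)(z-2)\ge0.\qquad\square$$

We now single out some positive slacks. They have $z=0$, and $L$ jobs of shift one which together run once around the cycle of colours. Each such slack will be generated in $c+1$ different ways. Informally, one of these ways forces a positive rectangle to fix two periods on the cycle, and each of the others forces it to fix the state of one selector.

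Partition $V$ into sets $V_k$, $k\in\mathbb Z_L$, of size $N$. A *frame* $\theta$ consists of

- a vector $v=(v_k)_{k\in\mathbb Z_L}$ with $v_k\in V_k$;
- distinct jobs $u_{ik}\in U$, for $0\le i\le c$ and $k\in\mathbb Z_L$;
- a bijection $M$ from the other $L(N-1)$ jobs of $U$ to the other periods of $V$.

For $a\in[N]^c$, let $x(\theta,a)$ be the schedule $(a,\sigma)$ in which $\sigma$ extends $M$ by

$$\sigma(u_{0k})=v_{k+1},\qquad \sigma(u_{ik})=\tau(i,k,a_i)\quad\text{for } i\in[c].$$

For $0\le i\le c$, let $M_i$ be the extension of $M$ by $M_i(u_{ik})=v_k$, $k\in\mathbb Z_L$. Two frames are in the same *$i$-class* if they have the same map $M_i$ and the same jobs $u_{hk}$ for all $h\ne i$ and all $k$. Notice that an $i$-class contains exactly one frame for each of the $N^L$ vectors $v$.

From now on, all values of $g$ and $y$ are drawn independently and uniformly at random. Define the random labelling $\omega_i(\theta)=(f,g,y)$ by

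$$f(u)=g(M_i(u))\ \text{ on the domain of } M_i,\qquad f(u_{hk})=k\ \text{ for } h\ne i.$$

It satisfies (3.1), and it depends on $\theta$ only through the $i$-class of $\theta$. Let $E(\theta,a)$ be the event that $g(v_k)=k$ for all $k$ and $y(h,a_h)=*$ for all $h\in[c]$. Its probability is $L^{-L}(L+1)^{-c}$.

**Lemma 3.4.** *Let $x=x(\theta,a)$ and $m\in\mathbb Z_L$.*

(i) *If $E(\theta,a)$ occurs, then $\omega_0(\theta)=\dots=\omega_c(\theta)$, and this labelling has slack $L$ at $x$.*

(ii) *If $g(v_k)=m$ for all $k$, and $y(h,a_h)=*$ for all $h$, then $\omega_0(\theta)$ has slack $0$ at $x$.*

(iii) *Let $i\in[c]$. Suppose that $g(v_m)=m-1$ and $y(i,a_i)=m$, while $g(v_k)=k$ for $k\ne m$ and $y(h,a_h)=*$ for $h\ne i$. Then $\omega_i(\theta)$ has slack $0$ at $x$.*

**Proof.** In all three cases, the jobs in the domain of $M$ have shift $0$.

In (i), each of the labellings gives colour $k$ to all jobs $u_{hk}$, so the labellings coincide. The jobs $u_{0k}$ have shift $1$, and all others have shift $0$. Thus $D=L$ and $z=0$.

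In (ii), all jobs $u_{0k}$ and all periods $v_k$ have colour $m$. For $h\in[c]$, both $u_{hk}$ and its starting period have colour $k$. Thus $D=z=0$.

In (iii), both $u_{im}$ and $\tau(i,m,a_i)$ have colour $m-1$, so all jobs $u_{hk}$ with $h\in[c]$ still have shift $0$. Job $u_{0,m-1}$ has shift $0$, and the other jobs $u_{0k}$ have shift $1$. Thus $D=L-1$ and $z=1$. □

The next statement is a version of the quasi-sunflower lemma of Rossman (2014). We include a proof of the form we need; the set $C$ is chosen as in Alweiss et al. (2021). For an integer $s\ge1$, put

$$K(s)=(16L^2s)^{2L}.$$

A random subset of a finite ground set is called *admissible* if it contains the elements independently, each with probability at least $1/(2L)$.

**Lemma 3.5.** *Let $\mathcal F$ be a family of more than $K(s)$ sets, all of the same size, which is at most $2L$. Then there is a set $C$, contained in at least two members of $\mathcal F$, such that every admissible random set $W$ satisfies*

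$$\Pr[\,C\subseteq W,\text{ and }W\text{ contains no member of }\mathcal F\,]\le e^{-s}.$$

**Proof.** Let $\kappa=16L^2s$ and $q=2L$. Choose an inclusion-wise maximal set $C$ which is contained in at least $\kappa^{-|C|}|\mathcal F|$ members. The empty set qualifies, so $C$ exists. Since $|C|\le2L$, it lies in more than one member.

Let $\mathcal G=\{A\setminus C: C\subseteq A\in\mathcal F\}$. Its members have a common size $r$, with $1\le r\le 2L$. By maximality of $C$, each nonempty set $Z$ lies in at most $\kappa^{-|Z|}|\mathcal G|$ members of $\mathcal G$.

It suffices to bound the probability that $W$ contains no member of $\mathcal G$. By monotonicity, we may assume that all inclusion probabilities equal $1/q$. Janson's inequality (Janson et al., 2000, Theorem 2.14) bounds this probability by $\exp(-\mu^2/(2\Lambda))$. Here $\mu=|\mathcal G|q^{-r}$, and $\Lambda$ is the sum of $q^{-|G\cup G'|}$ over all ordered pairs of intersecting members of $\mathcal G$, equal pairs included. Grouping the pairs by $Z=G\cap G'$, we get

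$$\Lambda\le\sum_{G\in\mathcal G}\ \sum_{\emptyset\ne Z\subseteq G}\kappa^{-|Z|}|\mathcal G|\,q^{|Z|-2r}=\mu^2\big((1+q/\kappa)^r-1\big)\le\mu^2\big(e^{1/(4s)}-1\big)\le\frac{\mu^2}{2s}.\qquad\square$$

We call $C$ a *core* of $\mathcal F$. Observe that the distribution of $W$ may be chosen after the core is known.

Consider now a positive rectangle. It consists of a set $\mathcal A$ of schedules in $F$ and a set $\mathcal B$ of labellings, with $\Delta_\omega(x)>0$ for all $x\in\mathcal A$ and $\omega\in\mathcal B$. Define

$$\beta(\theta,a)=\begin{cases}\Pr[\,E(\theta,a)\text{ and }\omega_0(\theta)\in\mathcal B\,]&\text{if }x(\theta,a)\in\mathcal A,\\[2pt] 0&\text{otherwise.}\end{cases}\tag{3.3}$$

By Lemma 3.4(i), we may replace $\omega_0$ in (3.3) by any $\omega_i$.

**Lemma 3.6.** *For every integer $s\ge1$, the fraction of all pairs $(\theta,a)$ with $\beta(\theta,a)>2e^{-s}$ is at most $2L^2(112L^4s)^{4L}N^{-L}$.*

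**Proof.** Let $X$ be the set of these pairs. Note that $x(\theta,a)\in\mathcal A$ for all $(\theta,a)\in X$. Put $K=K(s)$, $s'=7L^2s$ and $K'=K(s')=(112L^4s)^{2L}$. Since $\ln(16L^2s)\le3Ls$, we have $\ln(K+1)\le1+6L^2s\le s'-s$, that is,

$$(K+1)e^{-s'}\le e^{-s}.\tag{3.4}$$

We apply Lemma 3.5 on the ground set $V\cup([c]\times[N])$. Write

$$V(\theta)=\{v_k:k\in\mathbb Z_L\},\qquad Y(a)=\{(h,a_h):h\in[c]\}.$$

Call a frame $\theta$ *active* if $(\theta,a)\in X$ for some $a$, and *rich* if this holds for more than $K'$ vectors $a$.

*Claim 1. The fraction of active frames is at most $\binom L2KN^{-2}$.*

Fix a $0$-class, and let $\omega_0$ be the random labelling common to its frames. Take a maximal collection $\Theta$ of active frames in this class whose vectors $v$ pairwise agree in at most one coordinate. Every active frame of the class agrees with a member of $\Theta$ in at least two coordinates. So the class has at most $|\Theta|\binom L2N^{L-2}$ active frames, and it suffices to show that $|\Theta|\le K$.

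Suppose not. For each $\theta\in\Theta$, choose $a^\theta$ with $(\theta,a^\theta)\in X$. The sets $A_\theta=V(\theta)\cup Y(a^\theta)$ are distinct and have size $L+c$. Let $C$ be a core of this family, for the parameter $s$. As $C$ lies in two members, it contains at most one period of $V$. Choose $m$ with $C\cap V\subseteq V_m$, and consider the admissible set

$$W=\{t\in V:g(t)=m\}\cup\{(h,b):y(h,b)=*\}.$$

Take $\theta^*\in\Theta$ with $C\subseteq A_{\theta^*}$. The event $E(\theta^*,a^{\theta^*})$ implies $C\subseteq W$. Moreover, $\omega_0\in\mathcal B$ implies that no $A_\theta$ lies in $W$, since otherwise Lemma 3.4(ii) would give a zero in the rectangle. Lemma 3.5 therefore yields $\beta(\theta^*,a^{\theta^*})\le e^{-s}$. This contradiction proves Claim 1.

*Claim 2. The fraction of rich frames is at most $c^2KN^{-L}$.*

For each rich frame $\theta$, choose a core $C_\theta$ of the family

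$$\mathcal Y_\theta=\{Y(a):(\theta,a)\in X\},$$

for the parameter $s'$. As $C_\theta$ lies in two members, there is an index $i\in[c]$ such that $C_\theta$ contains no pair $(i,b)$. Choose such an index, and call $(i,|C_\theta|)$ the *type* of $\theta$. There are at most $c^2$ types. Hence it suffices to show that an $i$-class contains at most $K$ rich frames of any given type $(i,r)$.

Suppose that $\Theta$ consists of $K+1$ such frames, and let $\omega_i$ be their common random labelling. The sets $A_\theta=V(\theta)\cup C_\theta$, $\theta\in\Theta$, are distinct and have size $L+r\le 2L$. Let $C$ be a core of this family, for the parameter $s$. Different frames of the class have different vectors $v$, so $C\cap V_m=\emptyset$ for some $m$. Define an admissible set $W$ as follows:

- a period $t\in V_m$ belongs to $W$ if $g(t)=m-1$;
- a period $t\in V_k$, $k\ne m$, belongs to $W$ if $g(t)=k$;
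- a pair $(i,b)$ belongs to $W$ if $y(i,b)=m$;
- a pair $(h,b)$, $h\ne i$, belongs to $W$ if $y(h,b)=*$.

Take $\theta^*\in\Theta$ with $C\subseteq A_{\theta^*}$, and take $a^*$ with $(\theta^*,a^*)\in X$ and $C_{\theta^*}\subseteq Y(a^*)$. Suppose that $E(\theta^*,a^*)$ occurs and that $\omega_i\in\mathcal B$. Since $C$ contains no period of $V_m$ and no pair $(i,b)$, we have $C\subseteq W$. By Lemma 3.4(iii), $W$ contains no set $V(\theta)\cup Y$ with $\theta\in\Theta$ and $Y\in\mathcal Y_\theta$. So one of the following two events occurs:

- $C\subseteq W$, but $W$ contains no set $A_\theta$, $\theta\in\Theta$;
- for some $\theta\in\Theta$, we have $C_\theta\subseteq W$, but $W$ contains no member of $\mathcal Y_\theta$.

By Lemma 3.5 and (3.4),

$$\beta(\theta^*,a^*)\le e^{-s}+(K+1)e^{-s'}\le2e^{-s}.$$

This contradicts $(\theta^*,a^*)\in X$, and proves Claim 2.

A frame which is active but not rich occurs in $X$ with at most $K'$ of the $N^c$ vectors $a$. Hence the fraction of pairs in $X$ is at most

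$$c^2KN^{-L}+\binom L2KN^{-2}\cdot K'N^{-c}\le2L^2(K')^2N^{-L}.\qquad\square$$

**Proof of Theorem 3.1.** Every positive value of $\beta$ lies in an interval $(2e^{-s},2e^{1-s}]$ with integer $s\ge1$. Also, $\sum_{s\ge1}s^{4L}e^{-s}\le e\,(4L)!$. By Lemma 3.6, the average of $\beta$ over all pairs $(\theta,a)$ is therefore at most

$$\sum_{s\ge1}2e^{1-s}\cdot2L^2(112L^4s)^{4L}N^{-L}\le L^{O(L)}N^{-L},$$

where the implied constant is absolute.

The positive entries of the matrix $(\Delta_\omega(x))$ can be covered by $\operatorname{xc}(F)+1$ positive rectangles. By Lemma 3.4(i), their functions $\beta$ add up to at least $\Pr[E(\theta,a)]=L^{-L}(L+1)^{-c}$ at every pair $(\theta,a)$. Averaging gives

$$\operatorname{xc}(F)+1\ge N^L/L^{O(L)}.$$

Since $2\operatorname{xc}(P)\ge\operatorname{xc}(F)+1$ and $N\ge n/(8L^2)$, the lower bound follows. The upper bound for fixed $c$ is in Theorem 2.1. □

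The theorem limits any attempt to shorten the list of assignment problems, or to make its members smaller, as long as the list does not depend on the costs.

**Corollary 3.7.** *Fix $c\ge1$. Let $Q_1,\dots,Q_q$ be assignment polytopes of order at most $k$, and let $\pi_1,\dots,\pi_q$ be affine maps. Suppose that, for every cost vector $w$, the optimal value of SEL equals $\min_h\min\{w\cdot\pi_h(\xi):\xi\in Q_h\}$. Then $q=\Omega(n^{c+2}/k^2)$.*

**Proof.** The assumption means that $P$ is the convex hull of the sets $\pi_h(Q_h)$. The formulation of Balas (1998) then gives $\operatorname{xc}(P)\le q(k^2+1)$. □

It is instructive to consider $T=p(n+1)$, the shortest horizon in the polyhedral study of Crama and Spieksma. They report that the LP-relaxation of their random instances was almost always integral for this horizon. Nevertheless, for fixed $p$, a formulation which is exact for all costs needs $\Theta(n^{p+2})$ inequalities.

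## 4. The $(J,S)$ inequalities and arbitrary idle time

Theorems 2.1 and 3.1 give $\operatorname{xc}(P)=n^{(1+o(1))(c+2)}$ as long as $c=n^{o(1)}$. For large $c$, however, Theorem 3.1 says nothing. In this section we derive a bound which is less precise, but holds for all $c$ and uses only the inequalities (1.4).

For a node set $O$ of a graph, let $\delta(O)$ denote the set of edges with exactly one end in $O$. We use the following theorem of Rothvoss (2017). For even $h$, consider the matrix whose rows are the perfect matchings $M$ of the complete graph on $h$ nodes, whose columns are the node sets $O$ of odd size, and whose entries are $|M\cap\delta(O)|-1$. Its nonnegative rank is $2^{\Omega(h)}$.

**Theorem 4.1.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge2$ and $c\ge1$. If $R\supseteq P$ is a polyhedron for which all inequalities* (1.4) *are valid, then*

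$$\operatorname{xc}(R)\ge(1+n/c)^{\alpha c}.$$

**Proof.** Assume $n\ge36$. Let $q=\min\{c,\lfloor n/36\rfloor\}$, and let $\ell\ge2$ be the largest even integer with $6^\ell q\le n$. Put $N=2^\ell$ and $h=q\ell$.

Place $q$ selectors at the beginning of the horizon, each with $N$ states and $2\ell$ receiving channels. They have $2\ell(N+1)q\le6^\ell q\le n$ positions, which is $2h$ more than their number of private jobs. Take the complete graph on $h$ nodes, and give each node a *red* and a *blue* job; these $2h$ jobs will fill the selectors. The remaining jobs are scheduled after the selectors and play no role.

Distribute the nodes over the selectors, $\ell$ to each, and give each node two consecutive channels of its own. In each selector, list the subsets of its $\ell$ nodes as $H_1,\dots,H_N$, and associate $H_b$ with state $b$.

We first define a schedule for each perfect matching $M$. Choose one end of each edge of $M$, and call it the *host*. Put each selector in the state associated with its set of hosts, and use the standard placement of the private jobs. This leaves two vacant periods in the channels of each node. For an edge $uv\in M$ with host $u$, start the red jobs of $u$ and $v$ in the vacant periods of $u$. Start their blue jobs in the vacant periods of $v$.

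Next, we define an inequality for each odd node set $O$. For a node $u$ and $b\in[N]$, call $(u,b)$ *marked* if $u\in O\cap H_b$, where $H_b$ refers to the selector of $u$. Let $J$ contain the red jobs of the nodes in $O$. For each marked pair $(u,b)$, let it also contain the two private jobs numbered $b$ in the channels of $u$. Then $|J|$ is odd.

To define $S$, let $k$ and $k+1$ be the channels of $u$. For $0\le b\le N$, put $m=m(b,u)=t^-(b,k+1)$. In our schedules, the jobs in positions $(b,k)$ and $(b,k+1)$ are both early or both late. Since $p\ge2$, they occupy the periods $m-1$, $m$ and $m+1$ as follows:

- if they are early, the first occupies $m-1$, and the second occupies $m$ and $m+1$;
- if they are late, the first occupies $m-1$ and $m$, and the second occupies $m+1$.

Thus each of the two jobs meets $\{m-1,m\}$ in an odd number of periods exactly when it is early. It meets $\{m,m+1\}$ in an odd number of periods exactly when it is late. No other job meets these sets.

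Let $S$ be the symmetric difference of all the sets

$$\{m(b-1,u)-1,\ m(b-1,u)\}\quad\text{and}\quad\{m(b,u),\ m(b,u)+1\},\qquad (u,b)\text{ marked}.$$

Then $|S|$ is even, $S\subseteq[p,T-p+1]$, and all periods of $S$ are busy in each of our schedules. Moreover, for $b\in[N]$ and either channel $k'$ of $u$, we have:

(∗) A job starting in $t^-(b-1,k')$ or $t^+(b,k')$ occupies an odd number of periods of $S$ if and only if $(u,b)$ is marked.

Now evaluate inequality (1.4) at the schedule of $M$. Call job $j$ *odd* if $|J\cap\{j\}|$ plus the number of periods of $S$ occupied by $j$ is odd. Let $\nu$ be the number of odd jobs. The left-hand side of (1.4) equals $\frac12(|J|+|S|-\nu)$, and the right-hand side equals $\frac12(|J|+|S|-1)$. So the slack is $\frac12(\nu-1)$.

By (∗), no private job is odd. Neither is a job outside the selectors. Consider an edge $uv\in M$ with host $u$. The blue jobs are not in $J$, and they occupy an even number of periods of $S$ each, because $v$ is not a host. Each of the two red jobs occupies an odd number of periods of $S$ exactly when $u\in O$. Hence the red job of $u$ is never odd, and the red job of $v$ is odd exactly when $uv\in\delta(O)$. The slack therefore equals

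$$\tfrac12\big(|M\cap\delta(O)|-1\big).\tag{4.1}$$

By the theorems of Yannakakis and Rothvoss, $\operatorname{xc}(R)+1\ge2^{\Omega(h)}$.

It remains to compare $h$ with $\varphi=c\ln(1+n/c)$. This function increases with $c$, and $\ln(1+n)\le\varphi\le n$. If $c\le n/36$, then $q=c$ and

$$\ell\ge\tfrac12\log_6(n/c)\ge\tfrac14\log_6(1+n/c).$$

Otherwise, $h\ge2\lfloor n/36\rfloor\ge n/36$. In both cases $h\ge\varphi/36$. In particular, $h$ tends to infinity with $n$, uniformly in $c$, and the theorem follows. □

For instance, if $p=2$ and $T=3n$, then every linear relaxation which implies the $(J,S)$ inequalities has size $2^{\Omega(n)}$. Taking $R=P$, we find that Theorem 2.1 is always tight up to a polynomial.

**Corollary 4.2.** *For all $n\ge1$, $p\ge2$ and $c\ge1$, with absolute implied constants,*

$$\ln\operatorname{xc}(P)=\Theta\big(c\ln(1+n/c)+\ln(c+1)\big).$$

**Proof.** Let $\varphi$ be as above. Job 1 can start in each of the periods $1,\dots,c+1$, so $\operatorname{xc}(P)\ge\dim(P)+1\ge c+1$. Together with Theorem 4.1, this gives the lower bound; for $n<n_0$, the term $\varphi$ is bounded.

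For the upper bound we use Theorem 2.1. If $c\le n$, then $\varphi\ge c\ln2$, and

$$\ln\Big(n^2\tbinom{n+c}{c}\Big)\le2\ln n+c+\varphi=O(\varphi).$$

If $c>n$, then $\varphi\ge n\ln2$, and $\ln\big((n+1)(c+1)2^n\big)=O(\varphi+\ln(c+1))$. □

Notice, finally, that (4.1) is an identity of slack matrices, and so is not tied to linear programming. A recent preprint (OpenAI, 2026) gives an exponential lower bound on the positive semidefinite rank of the matrix $(|M\cap\delta(O)|-1+\rho)$, for fixed $0<\rho<1$. Granted that result, Theorem 4.1 extends to semidefinite formulations. The proof of Theorem 3.1 rests on rectangle coverings, and gives no such extension.
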